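# Settling the Regret of Reinforcement Learning with Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that takes one action often learns what other actions, in other states, would have done. A feedback graph on the state-action pairs records which side observations are available. The best known regret bound for this model depends on the largest acyclic subgraph, whereas the known lower bound depends on the independence number. The upper bound also has an additive term that can grow linearly with the number of states.

We close both gaps for episodic Markov decision processes with i.i.d. initial states. Up to logarithmic factors, the minimax regret over directed graphs with independence number $\alpha$ is

$$\min\big\{H\sqrt{\alpha K}+\alpha H^2,\ HK\big\}$$

for every number of episodes $K\ge1$, where $H$ is the horizon. The numbers of states and actions enter the upper bound only through logarithms, and the lower bound needs just $\alpha H+2$ states. The algorithm runs in polynomial time, knows neither the graph nor $\alpha$, and tolerates arbitrary dependence among simultaneous observations. The main tool is a dyadic form of value iteration that decouples value estimates from transition samples using $O(\log H)$ fresh datasets.

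## 1 Introduction

In many reinforcement learning (RL) tasks, a single transition is informative about many state-action pairs. A robot senses positions that it does not occupy. A retailer who sees its sales at one stock level can infer the sales at every lower level. Dann et al. (2020) modeled such information by a directed *feedback graph*: an edge $x\to y$ means that visiting the pair $x$ also yields a sample of the reward and next state at $y$.

Side observations matter most when the state space is too large to explore pair by pair. One would therefore like guarantees in which the graph replaces the size of the problem. We determine the best guarantee of this kind for Markov decision processes (MDPs) with $S$ states, $A$ actions, horizon $H$ and rewards in $[0,1]$.

### 1.1 Limits of prior art: acyclic subgraphs and large supports

Let $\alpha$ be the independence number of the graph. Let $M\ge\alpha$ be the size of its largest induced acyclic subgraph, ignoring self-loops.

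**Known lower bound.** Dann et al. (2020) proved that regret $\Omega(H\sqrt{\alpha K})$ is unavoidable for large $K$.

**Known upper bound.** The same work showed that an optimistic model-based algorithm has regret

$$\widetilde O\big(H\sqrt{MK}+M\widehat SH^2\big),\tag{1}$$

where $\widehat S\le S$ bounds the number of successors of a pair. To our knowledge, (1) is still the best bound for general graphs. It leaves two gaps.

- In a directed graph, $M$ can far exceed $\alpha$. If the pairs are totally ordered and each reveals those below it, then $\alpha=1$ while $M=SA$.
- Even when $M=\alpha$, the first term of (1) dominates only once $K\gtrsim\alpha\widehat S^2H^2$. This burn-in cost can be quadratic in $S$, however rich the feedback is.

| Result | Regret, without logarithms | When it is minimax optimal |
|---|---|---|
| **Theorem 1** | $\min\{H\sqrt{\alpha K}+\alpha H^2,\,HK\}$ | all $K\ge1$ |
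| Dann et al. (2020) | $H\sqrt{MK}+M\widehat SH^2$ | $M\asymp\alpha$ and $K\gtrsim\alpha\widehat S^2H^2$ |
| Lower bound of Dann et al. (2020) | $H\sqrt{\alpha K}$ for large $K$ | n/a |
| **Lower bound, Theorem 2** | $\min\{H\sqrt{\alpha K}+\alpha H^2,\,HK\}$ | n/a |

**Main difficulty.** Side observations are often generated from shared noise, so the samples of different pairs are dependent. They also concern states that the learner never enters. These two features rule out the usual ways of removing $\widehat S$, as Section 4.1 explains.

### 1.2 An overview of the results

Throughout, $L=\lceil c_0\log(2SAHK/\delta)\rceil$ for a sufficiently large absolute constant $c_0$.

**Theorem 1.** *For every MDP, every directed feedback graph with independence number $\alpha$, every $K\ge1$ and every $\delta\in(0,1)$, Algorithm 1 satisfies*

$$\mathsf{Regret}(K)\lesssim\min\big\{H\sqrt{\alpha K}\,L^{7}+\alpha H^2L^{10},\ HK\big\}$$

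*with probability at least $1-\delta$.*

Thus $M$ becomes $\alpha$ in both terms of (1), and $\widehat S$ disappears. The additive term that remains cannot be removed.

**Theorem 2.** *Let $\alpha\ge1$, $H\ge2$, $S\ge\alpha H+2$ and $A\ge2$. There is a graph with independence number $\alpha$ such that, for every $K\ge1$ and every algorithm, some MDP gives*

$$\mathbb E[\mathsf{Regret}(K)]\gtrsim\min\big\{H\sqrt{\alpha K}+\alpha H^2,\ HK\big\}.$$

*This holds even if the graph is known and all observations are independent.*

Our setting is narrower than that of (1) in one respect: initial states are i.i.d., whereas (1) allows an adversary to choose them. Some restriction is necessary, because with adversarial contexts the independence number does not control regret even for contextual bandits (Wen et al., 2024).

### 1.3 Related work

**Feedback graphs.** Mannor and Shamir (2011) introduced feedback graphs for bandits. Alon et al. (2017) showed that $\alpha$ governs bandit regret for directed graphs, and Cohen et al. (2016) did so for stochastic bandits with hidden graphs. Zhang et al. (2025) study information orderings on policies. They observe that the additive term of (1) can dominate in discretized control problems.

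**Tabular RL without side observations.** Model-free methods attain regret whose additive terms are linear in $SA$ (Jin et al., 2018; Ménard et al., 2021). Model-based methods avoid the support factor when given a generative model (Agarwal et al., 2020; Li et al., 2024).

**Techniques we build on.** Several ingredients have earlier sources:

- Comparison with a fixed function through a monotone backup is central to Zhang et al. (2021).
- Our backups use exponential utility (Howard and Matheson, 1972), with bonuses inversely proportional to counts as in Lee and Oh (2025).
- The dyadic indexing is that of Fenwick (1994).
- Our policy update is the expectation-maximization rule of Dayan and Hinton (1997); see also Štrupl et al. (2022).
- Al-Marjani et al. (2023) find coverage through a game, and Zhang et al. (2022) eliminate policies in batches.
- Our elimination rule resembles inverse gap weighting (Abe and Long, 1999).

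### 1.4 Notation

We write $[n]=\{1,\dots,n\}$ and $1/0=\infty$. The symbols $\lesssim,\gtrsim$ hide absolute constants, and $\widetilde O$ also hides powers of $L$. The geometric mean of $y_1,\dots,y_N\ge0$ is $\mathrm{GM}_t\,y_t$. For a bounded random variable $Z$, let

$$\mathsf M_\theta(Z)=\theta^{-1}\log\mathbb Ee^{\theta Z},\qquad \mathsf M_0(Z)=\mathbb EZ.$$

This quantity is nondecreasing in $\theta$ and in $Z$, and it commutes with adding constants.

## 2 Problem formulation

**The MDP.** Let $\mathcal X=\mathcal S\times\mathcal A$. Each pair $x\in\mathcal X$ has an unknown law $P_x$ for its *outcome* $(r,s')\in[0,1]\times\mathcal S$. We write $P_xV=\mathbb E_{P_x}V(s')$. An episode starts from an independent draw $s_1\sim\mu$, with $\mu$ unknown, and visits pairs $x_h=(s_h,a_h)$ for $h\in[H]$.

The value of a policy from step $h$ is $V_h^\pi$. The optimal value is $V_h^\star$, and $\pi^\star$ is a deterministic Markov policy that attains it everywhere. Time-inhomogeneous MDPs are covered by including $h$ in the state.

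**Feedback.** A fixed directed graph on $\mathcal X$ contains all self-loops. Its independence number $\alpha$ is the largest size of a set with no edge between distinct members. On visiting $x$, the learner receives one labeled outcome for every $y$ with $x\to y$. The outcome for $y=x$ is the actual transition.

**Assumption 1.** *Conditional on the past and on the pair being visited, the outcome received for each $y$ has law $P_y$.*

The joint law of simultaneous outcomes is arbitrary and may depend on the past.

**Regret.** Before episode $k$ the learner selects a policy $\pi_k$, which may be randomized and may use memory. We define

$$\mathsf{Regret}(K)=\sum_{k=1}^K\mathbb E_{s\sim\mu}\big[V_1^\star(s)-V_1^{\pi_k}(s)\big].$$

By Azuma's inequality, using the realized initial states instead changes this by $O(H\sqrt{KL})$ with probability $1-\delta$.

**Normalization.** In Sections 3–5 and Appendices A–C, rewards are divided by $H$, so all returns lie in $[0,1]$.

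## 3 An elimination algorithm: guarded exploration

The algorithm works in phases with target accuracy $\varepsilon=1,\frac12,\frac14,\dots$. It has four components.

**Guarded policies.** A *guard* consists of numbers $\gamma_h(x)\in(0,1]$ and a deterministic Markov fallback policy $\pi^\circ$. Given a Markov policy $\pi$, its guarded version $\bar\pi$ draws $a\sim\pi_h(\cdot\mid s_h)$ at step $h$ and plays it with probability $\gamma_h(s_h,a)$. Otherwise it hands control to $\pi^\circ$ for steps $h,\dots,H$. The algorithm executes only guarded policies.

**Pilot runs.** A *batch* is a run of $m$ episodes of one policy. Let $Y_i(x)$ count the observations of $x$ in its $i$-th episode, and put

$$\widehat f_z(x)=\sum_{i=1}^m\min\{1,Y_i(x)/z\}.$$

The procedure $\mathtt{Pilot}(\bar\pi,\varepsilon)$ does the following for $m=1,2,4,\dots$

1. Run a batch. Let $\nu(x)$ be the largest $z\in\{1,2,4,\dots\}$ with $\widehat f_z(x)\ge9L$, or $0$ if there is none.
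2. Run a second batch. Let $\widehat u$ be the sum over its episodes of $\min\{1,\sum_h1/\nu(x_h)\}$.
3. If $\widehat u+L\le\varepsilon m/L^2$, return $(m,\nu)$.

**Graded backups.** Fix $\nu:\mathcal X\to\{0,1,2,\dots\}$ and $\eta>0$, and let $b(x)=17/(\eta\nu(x))$. For a nonzero integer *level* $j$ and $(r,s')\sim P_x$, define

$$(T^jV)(x)=\begin{cases}\min\{1,\ \mathsf M_{j\eta}(V(s'))+j\,b(x)\},&j\ge1,\\[2pt] \max\{0,\ \mathsf M_{j\eta}(r+V(s'))+j\,b(x)\},&j\le-1.\end{cases}$$

Positive levels measure uncertainty, and negative levels give pessimistic values.

A *dataset* consists of the first $L\nu(x)$ outcomes of each $x$ in a new run of episodes. Missing outcomes are filled in arbitrarily; with high probability there are none. The empirical backup $\widehat T^j$ replaces $P_x$ by the empirical law of these outcomes. If $\nu(x)=0$, both backups equal $1$ for $j>0$ and $0$ for $j<0$. Both are monotone in $V$, and monotone in $j$ among levels of the same sign.

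**Dyadic value iteration.** Let $D=\lfloor\log_2H\rfloor+1$ and $\Delta=2D+2$, so that $\Delta+1\le L$. The *stride* of $h\in[H]$ is the largest power of two dividing $H+1-h$. Let $h^+=h+\mathrm{stride}(h)$.

The procedure $\mathtt{Solve}(F,j,\downarrow)$ takes monotone maps $F_h$ from functions on $\mathcal X$ to functions on $\mathcal S$, such as maximization over actions. It sets $V_{H+1}=0$ and runs stages $d=1,\dots,D+1$. Stage $d$ collects a new dataset and uses $\widehat T=\widehat T^{\,j-(2d-1)}$.

- If $d\le D$, it computes, for every $h$ of stride $2^{D-d}$,
$$V_h=(F_h\widehat T)(F_{h+1}\widehat T)\cdots(F_{h^+-1}\widehat T)\,V_{h^+}.$$
The intermediate functions are discarded.
- If $d=D+1$, it computes $Q_h=\widehat TV_{h+1}$ for all $h$ and returns $(V,Q)$.

Either $h^+=H+1$ or $h^+$ has a larger stride than $h$, so $V_{h^+}$ is known before the stage begins. The variant $\mathtt{Solve}(F,j,\uparrow)$ uses the levels $j+(2d-1)$.

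---

**Algorithm 1: Guarded exploration**

Set $N=HL$, $J=54L^3$ and $\gamma\equiv1$. Choose $\pi^\circ$ arbitrarily. For $\varepsilon=1,\frac12,\frac14,\dots$, run the following phase, stopping as soon as $K$ episodes have been used.

1. **Cover.** Let $\pi^1$ be uniform. For $t=1,\dots,N$:
   - Set $(m_t,\nu_t)=\mathtt{Pilot}(\bar\pi^t,\varepsilon)$.
   - Define $(F^t_hQ)(s)=\sum_a\pi_h^t(a\mid s)\gamma_h(s,a)Q(s,a)$.
   - Set $(V^t,Q^t)=\mathtt{Solve}(F^t,\Delta+1,\downarrow)$ with $\nu=\nu_t$ and $\eta=1/(4L)$. Each dataset comes from one batch of $m_t$ episodes of $\bar\pi^t$.
   - Set $\pi_h^{t+1}(a\mid s)\propto\pi_h^t(a\mid s)\,\gamma_h(s,a)\,Q_h^t(s,a)$.

2. **Measure uncertainty.** Set $\bar\nu=\frac1N\sum_t\nu_t$. For $h\le H+1$, set
$$\omega_h(s)=\min\big\{1,\ e^2A^{(H+1-h)/N}\,\mathrm{GM}_tV_h^t(s)\big\},\qquad w_h(s)=e\,\omega_h(s)+\varepsilon.$$

3. **Estimate.** Set $q=\lceil136L^2/(\varepsilon N)\rceil$, $\nu=qN\bar\nu$ and $\eta=\varepsilon/(4L)$. Compute
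$$(V',Q')=\mathtt{Solve}(\max,-\Delta-1,\uparrow),\qquad(V,Q)=\mathtt{Solve}(\max,-\Delta-1,\downarrow).$$
Each dataset comes from $q$ batches of $m_t$ episodes of $\bar\pi^t$ for every $t\in[N]$.

4. **Tighten the guard.** Let $\pi^\circ$ be greedy with respect to $Q'$. For $x=(s,a)$, set
$$c_h(x)=\max\{0,V_h(s)-Q_h(x)\},\qquad\lambda_h(x)=\frac{c_h(x)}{Jw_h(s)}\,\mathbf 1\{w_h(s)\le\tfrac1{18}\},$$
and replace $\gamma_h(x)$ by $\gamma_h(x)/(1+\lambda_h(x))$.

---

The policy update is well defined because $Q^t>0$. The number of arithmetic operations is polynomial in $S,A,H,K$ and $L$.

## 4 Key technical ideas

### 4.1 Obstacles for existing arguments

A model-based analysis must control $(\widehat P_x-P_x)\widehat V_{h+1}$, where both factors depend on the same data. The familiar approaches lose too much here.

- A bound that is uniform over value functions introduces $\widehat S$.
- The generative-model analyses cited above use independence between the samples of different pairs or steps. Assumption 1 provides none.
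- Q-learning analyses charge the error of an old sample to the state that the learner entered at that time. The learner need not have entered the next state of a side observation.
- Collecting fresh data for each of the $H$ backups multiplies the sample size by $H$.

Exploration poses a separate problem. In a totally ordered graph, an optimistic learner may try the pairs from the bottom upward, and so pay for $M$ pairs instead of $\alpha$.

### 4.2 Our approach

Lemmas 3–8 hold on an event $\mathcal E$ of probability at least $1-\delta$, defined in Appendix B.1. Statements about outputs refer to calls and phases completed within the $K$ episodes.

#### 4.2.1 Decoupling with logarithmically many datasets

Suppose the terminal function of a block of backups is fixed before the data are collected. By monotonicity, the empirical recursion is then trapped between two true recursions at neighboring levels. This requires concentration only for one pair and one fixed function at a time.

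Such a comparison controls the output of the block, but gives no sharp Bellman inequality between consecutive steps. We obtain one by nesting the blocks dyadically and shifting the level at each scale. Define the true recursion $W^j_{H+1}=0$, $W_h^j=F_hT^jW_{h+1}^j$.

**Lemma 3.** *Each call $\mathtt{Solve}(F,j,\downarrow)$ in Algorithm 1 returns functions satisfying, for all $h\in[H]$,*

$$F_hQ_h\le V_h\le W_h^j,\qquad T^{j-\Delta}V_{h+1}\le Q_h\le T^jV_{h+1}.$$

*For $\mathtt{Solve}(F,j,\uparrow)$, all inequalities are reversed and $j-\Delta$ is replaced by $j+\Delta$.*

See Appendix B.3. The level moves by only $O(\log H)$ in total, so the bonuses grow by only a logarithmic factor.

#### 4.2.2 Covering all guarded policies

The graph enters the upper bound only through the next lemma. It says that a fixed policy observes its own trajectories well.

**Lemma 4.** *Every batch size tried by $\mathtt{Pilot}(\bar\pi,\varepsilon)$ is at most $324\alpha L^4/\varepsilon$. If it returns $(m,\nu)$, then*

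$$\mathbb E_{\bar\pi}\min\Big\{1,\sum_{h}\frac1{\nu(x_h)}\Big\}\le\frac{2\varepsilon}{L^2},$$

*and every later batch of $m$ episodes of $\bar\pi$ observes each $x$ at least $L\nu(x)$ times.*

The multiplicative update turns this self-coverage into coverage of every guarded policy, up to the moment it hands over control. It takes only $HL$ iterations, whatever the accuracy $\varepsilon$.

**Lemma 5.** *Let $\gamma$ be the guard in force during a phase. Then $\mathbb E_{s\sim\mu}w_1(s)\lesssim\varepsilon$, and for all $h\in[H]$ and $x=(s,a)$,*

$$\omega_h(s)\ge\gamma_h(x)\min\Big\{1,\ \frac1{\bar\nu(x)}+P_x\omega_{h+1}\Big\}.\tag{2}$$

These two lemmas are proved in Appendices B.2 and B.4.

#### 4.2.3 Eliminating gradually

Ordinary elimination keeps every action whose estimated cost is within the confidence width. A surviving policy can then lose one width at each of $H$ steps. Our guard instead stops exploration at a rate proportional to cost divided by width. We show next that every guarded policy loses only $O(L^3)$ widths in total, while $\pi^\star$ retains constant probability along almost all of its trajectories.

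## 5 Proof of Theorem 1

We work on $\mathcal E$. In Steps 1–3, fix a completed phase. Expectations are over a new trajectory, with all computed functions held fixed. Define the uncertainty of the optimal policy by

$$U_h(s)=\mathbb E_{\pi^\star}\Big[\min\Big\{1,\sum_{i=h}^H\frac1{\bar\nu(x_i)}\Big\}\,\Big|\,s_h=s\Big].$$

**Step 1: the pessimistic estimates.**

**Lemma 6.** *Let $\pi^\circ$ be the new fallback policy. For all $h$ and $x=(s,a)$,*

$$V_h(s)\le V_h^{\pi^\circ}(s),\qquad V_h(s)\le c_h(x)+\mathbb E_{P_x}[r+V_{h+1}(s')],\tag{3}$$

$$V_h^\star(s)-V_h(s)\le2U_h(s)+2\varepsilon,\tag{4}$$

$$\mathbb E_{\pi^\star}\Big[\min\Big\{1,\sum_{i=h}^Hc_i(x_i)\Big\}\,\Big|\,s_h=s\Big]\le5U_h(s)+4\varepsilon.\tag{5}$$

See Appendix C.1.

**Step 2: the optimal policy stays covered.** Inequality (5) limits how much each phase can lower the guard along $\pi^\star$. This lets us transfer (2) to the unguarded optimal policy.

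**Lemma 7.** *For all $h$ and $s$, $U_h(s)\le w_h(s)$.*

See Appendix C.2.

**Step 3: every guarded policy is near-optimal.**

**Lemma 8.** *Under the guard produced at the end of the phase, every guarded policy $\bar\pi$ satisfies $\mathbb E_{s\sim\mu}[V_1^\star(s)-V_1^{\bar\pi}(s)]\lesssim L^3\varepsilon$.*

*Proof.* Let $G_h(s)$ be the value of $\bar\pi$ from $(h,s)$ when control has not yet been handed over. We show by backward induction that

$$V_h(s)-G_h(s)\le Jw_h(s).$$

This is clear for $h=H+1$. It is also clear when $w_h(s)>1/18$, since then $Jw_h(s)\ge1$.

Otherwise, condition on the drawn action $a$. Write $x=(s,a)$, and let $\gamma$ be the old guard. By (2) and $\omega\le1$, we have $\gamma_h(x)P_xw_{h+1}\le w_h(s)$.

If control is handed over, the shortfall relative to $V_h(s)$ is at most $0$ by (3). If $a$ is played, it is at most $c_h(x)+JP_xw_{h+1}$, by (3) and the induction hypothesis. The expected shortfall is therefore at most

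$$\frac{\gamma_h(x)}{1+\lambda_h(x)}\big(c_h(x)+JP_xw_{h+1}\big)\le\frac{c_h(x)+Jw_h(s)}{1+c_h(x)/(Jw_h(s))}=Jw_h(s).$$

Finally, (4) and Lemma 7 give $V_1^\star-V_1\le4w_1$. Hence $V_1^\star-G_1\le(J+4)w_1$, and Lemma 5 completes the proof. ∎

**Step 4: summing over phases.** A completed phase uses at least $1/\varepsilon$ episodes, by the stopping rule of $\mathtt{Pilot}$. Every phase that starts thus has $\varepsilon\ge1/(2K)$, and there are at most $L$ phases.

By Lemma 4 and $qN\le HL+136L^2/\varepsilon$, the number of episodes in a phase is at most a constant times

$$(D+1)\,qN\cdot\frac{\alpha L^4}{\varepsilon}\lesssim\frac{\alpha HL^6}{\varepsilon}+\frac{\alpha L^7}{\varepsilon^2}.$$

Each of these episodes has regret $O(L^3\varepsilon)$. This is trivial in the first phase, and otherwise follows from Lemma 8 applied to the preceding phase. Both statements also hold for the last, interrupted phase. The normalized regret is thus at most a constant times

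$$\sum_\varepsilon\Big(\alpha HL^9+\min\Big\{L^3\varepsilon K,\ \frac{\alpha L^{10}}{\varepsilon}\Big\}\Big)\lesssim\alpha HL^{10}+L^{13/2}\sqrt{\alpha K}.$$

Multiplying by $H$ and including the trivial bound $HK$ proves Theorem 1. ∎

## 6 Further consequences

### 6.1 Sample complexity

We return to rewards in $[0,1]$. By Lemmas 5–7, the fallback policy produced in phase $\varepsilon$ is $O(\varepsilon H)$-optimal under $\mu$. Combine this with the episode count in Step 4. For any $\zeta\in(0,H]$, the latest fallback policy is $\zeta$-optimal with probability $1-\delta$ after

$$\widetilde O\Big(\frac{\alpha H^2}{\zeta^2}+\frac{\alpha H^2}{\zeta}\Big)$$

episodes. The corresponding bound of Dann et al. (2020) is $\widetilde O(MH^2/\zeta^2+M\widehat SH^2/\zeta)$.

### 6.2 The source of the burn-in cost

Consider a combination lock of length $H$ in which each state reveals the transitions at itself and at all earlier states. Its graph has independence number one. The side observations nevertheless say nothing about the unexplored part, so opening the lock takes $\Omega(H)$ episodes. With $\alpha$ such locks, the regret is $\Omega(\alpha H^2)$. Appendix D turns this example into a proof of Theorem 2.

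## 7 Discussion

We have determined the minimax regret of RL with feedback graphs as a function of $\alpha$, $H$ and $K$, up to logarithmic factors. Hiding the graph, correlating the observations and enlarging the state space beyond $\alpha H+2$ each cost at most logarithmic factors.

Three questions remain outside our results. Theorem 2 uses a directed graph, so it does not show that $\alpha H^2$ is needed for undirected graphs. Our analysis does not remove $\widehat S$ from (1) under adversarial initial states. Finally, we have not optimized the powers of $L$.

## A Auxiliary facts

**Lemma 9.** *Let $\widehat f$ be a sum of independent $[0,1]$ variables, with mean $f$. Each of the inequalities $\widehat f\le2f+L$ and $\widehat f\ge f/2-L$ fails with probability at most $e^{-L}$.*

*Proof.* Apply Markov's inequality to $\mathbb Ee^{\widehat f}\le e^{(e-1)f}$ and $\mathbb Ee^{-\widehat f}\le e^{-(1-1/e)f}$. ∎

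**Lemma 10.** *Let $Z\in[0,1]$, and let $\widehat{\mathsf M}_\theta(Z)$ be computed from $n$ i.i.d. copies. If $\eta>0$ and $|\theta|+\eta\le1/2$, then with probability at least $1-2e^{-L}$,*

$$\mathsf M_{\theta-\eta}(Z)-\frac{17L}{\eta n}\le\widehat{\mathsf M}_\theta(Z)\le\mathsf M_{\theta+\eta}(Z)+\frac{17L}{\eta n}.$$

*Proof.* Put $\psi_\theta(y)=\int_0^ye^{\theta v}dv$ and $Y=Z-\mathsf M_{\theta+\eta}(Z)\in[-1,1]$. Then $\mathbb E\psi_{\theta+\eta}(Y)=0$. For $|y|\le1$, we have $\psi_\theta(y)^2\le ey^2$ and

$$\psi_{\theta+\eta}(y)-\psi_\theta(y)=\int_0^y\!\int_\theta^{\theta+\eta}ve^{uv}\,du\,dv\ge\frac{\eta y^2}{2\sqrt e}.$$

Let $\rho=\eta/10$. Since $e^v\le1+v+v^2$ for $|v|\le1$, and $e/10\le1/(2\sqrt e)$,

$$e^{\rho\psi_\theta(y)}\le1+\rho\psi_{\theta+\eta}(y).$$

Thus $\mathbb Ee^{\rho\psi_\theta(Y)}\le1$. With probability at least $1-e^{-L}$, the empirical mean of $\psi_\theta(Y)$ is therefore at most $10L/(\eta n)$.

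That mean equals $\psi_\theta(\widehat{\mathsf M}_\theta(Y))$, and $\psi_\theta(y)\ge y/\sqrt e$ on $[0,1]$. As $10\sqrt e<17$, the upper bound follows. For the lower bound, apply the upper bound to $1-Z$ and $-\theta$. ∎

The next fact is a weighted Turán bound of the kind used by Alon et al. (2017).

**Lemma 11.** *Let $p\ge0$ be a weight function on $\mathcal X$ with $\sum_{y\to x}p(y)\le a$ for every $x$ in its support. Then $\sum_xp(x)\le2\alpha a$.*

*Proof.* The $p$-weighted average of out-neighborhood weights equals that of in-neighborhood weights, so both are at most $a$. Some vertex in the support therefore has in- and out-neighbors of total weight at most $2a$. Select it, set the weights of these neighbors (including itself) to zero, and repeat. The hypothesis is preserved. The selected vertices are independent, so there are at most $\alpha$ repetitions. ∎

**Lemma 12.** *Let $y_t\in[0,1]$ and $\nu_t\ge0$ for $t\in[N]$. Put $y=\mathrm{GM}_t\,y_t$ and $\bar\nu=\frac1N\sum_t\nu_t$. Then*

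$$\mathrm{GM}_t\min\{1,\ y_t+1/\nu_t\}\ge\min\{e^{-2},\ y+1/\bar\nu\}.$$

*Proof.* Let $I=\{t:y_t+1/\nu_t<1\}$ and $\kappa=|I|/N$. The case $\kappa=0$ is trivial. Over $I$, the geometric mean of $y_t$ is at least $y^{1/\kappa}$. By the AM–GM inequality, that of $1/\nu_t$ is at least $\kappa/\bar\nu$. Geometric means are superadditive, so the left side is at least $(y^{1/\kappa}+\kappa/\bar\nu)^\kappa$.

Let $v$ be the right side. If $v\le y$, we are done. Otherwise, convexity and $e^{1/\kappa-1}\ge1/\kappa$ give

$$v^{1/\kappa}-y^{1/\kappa}\le\frac{v-y}{\kappa}\,v^{1/\kappa-1}\le\frac{e^{-2(1/\kappa-1)}}{\kappa\bar\nu}\le\frac{\kappa}{\bar\nu}.\qquad∎$$

## B Proofs of the lemmas in Section 4

### B.1 The event $\mathcal E$

Conditional on the past, the trajectories in a batch are i.i.d. Also, whether $x$ is observed at a step is decided before that step's outcomes are drawn. By Assumption 1, the successive outcomes of any one pair in a new run are therefore i.i.d. with law $P_x$. For the analysis, extend this sequence by independent draws if the run ends too early.

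Let $\mathcal E$ be the event that the following hold for all batches and datasets that fit within the $K$ episodes. Whether one fits is known when it starts.

1. Both inequalities of Lemma 9 hold for each test sum $\widehat u$. They also hold for $\widehat f_z(x)$ in every batch, for all $x$ and all powers of two $z\le2mH$.
2. Lemma 10 holds in every dataset, for each $x$ with $\nu(x)>0$ and each comparison function specified in Appendix B.3.

Each dataset has at most $2H$ comparison functions, all determined before it is collected. There are at most $K$ batches. A union bound gives

$$\mathbb P(\mathcal E^c)\lesssim KSA(H+L)e^{-L},$$

so $\mathbb P(\mathcal E^c)\le\delta$ for large $c_0$. Lemma 4 uses only item 1, and shows that no dataset has missing outcomes on $\mathcal E$.

### B.2 Proof of Lemma 4

Fix a batch size $m\le K$. Let $f_z(x)=m\,\mathbb E_{\bar\pi}\min\{1,Y(x)/z\}$, where $Y(x)$ counts the observations of $x$ in one episode. Note that $\nu(x)\le mH$.

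**Later batches.** If $z=\nu(x)>0$, then $f_z(x)\ge4L$. Every later batch of size $m$ therefore has $\widehat f_z(x)\ge L$, and so contains at least $Lz$ observations of $x$.

**Self-coverage.** Let $\mathcal X_z=\{x:f_z(x)\le20L\}$, and let $n_z$ count the visits to $\mathcal X_z$ in an episode. Let $p(y)$ be the expected number of visits to $y$ among the first $z$ visits to $\mathcal X_z$. For $x\in\mathcal X_z$,

$$\sum_{y\to x}p(y)\le\mathbb E\min\{z,Y(x)\}\le\frac{20Lz}{m}.$$

The total weight of $p$ is $\mathbb E\min\{z,n_z\}$. Lemma 11 thus gives $\mathbb E\min\{1,n_z/z\}\le40\alpha L/m$.

For any $x$, take $z=\max\{1,2\nu(x)\}$. Then $\widehat f_z(x)<9L$, so $x\in\mathcal X_z$. Moreover, $\min\{1,1/\nu(x)\}\le2/z$. Summing over the at most $L$ values of $z$,

$$u:=\mathbb E_{\bar\pi}\min\Big\{1,\sum_h\frac1{\nu(x_h)}\Big\}\le2\sum_z\mathbb E\min\{1,n_z/z\}\le\frac{80\alpha L^2}{m}.$$

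**Stopping.** We have $\widehat u+L\le2mu+2L\le162\alpha L^2$. The test therefore succeeds once $m\ge162\alpha L^4/\varepsilon$, which bounds the batch sizes. When it succeeds, $mu\le2(\widehat u+L)\le2\varepsilon m/L^2$. ∎

### B.3 Proof of Lemma 3

We treat the direction $\downarrow$. The other direction follows by reversing every inequality and every shift of level.

Each empirical level $i$ used by Algorithm 1 satisfies $|i|\ge2$ and $(|i|+1)\eta\le1/2$. At positive levels, all functions lie in $[0,1]$. At negative levels, a function at step $h$ lies in $[0,(H+1-h)/H]$. Lemma 10 therefore applies with $n=L\nu(x)$. For a comparison function $f$ it yields

$$T^{i-1}f\le\widehat T^if\le T^{i+1}f.\tag{6}$$

At pairs with $\nu(x)=0$, all three terms are equal.

**One block.** Write $B^i_{h,h'}=(F_hT^i)\cdots(F_{h'-1}T^i)$, with $B^i_{h,h}$ the identity. Suppose $h$ is handled at stage $d\le D$. Its comparison functions are

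$$B^{j-2d}_{h',h^+}V_{h^+}\quad\text{and}\quad B^{j-2d+2}_{h',h^+}V_{h^+},\qquad h<h'\le h^+.$$

They depend on the true model and on earlier data only. The blocks of one stage are disjoint, so the stage has at most $2H$ such functions.

Since $\widehat T$ and the maps $F_{h'}$ are monotone, backward induction through the block using (6) gives

$$B^{j-2d}_{h,h^+}V_{h^+}\le V_h\le B^{j-2d+2}_{h,h^+}V_{h^+}.\tag{7}$$

Chaining the upper bounds along $h,h^+,(h^+)^+,\dots,H+1$ proves $V_h\le W_h^j$.

**Consecutive steps.** Every $h'$ with $h<h'<h^+$ has a smaller stride than $h$ and satisfies $(h')^+\le h^+$. Hence the chain $h+1,(h+1)^+,\dots$ reaches $h^+$, and all its earlier members are handled after stage $d$. Their upper levels in (7) are at most $j-2d$, so

$$V_{h+1}\le B^{j-2d}_{h+1,h^+}V_{h^+}.$$

Apply $F_hT^{j-2d}$ and use the lower bound in (7). This gives

$$F_hT^{j-2D}V_{h+1}\le F_hT^{j-2d}V_{h+1}\le V_h.\tag{8}$$

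**The last stage.** Its comparison functions are the $V_{h+1}$. By (6),

$$T^{j-2D-2}V_{h+1}\le Q_h\le T^{j-2D}V_{h+1}.$$

Together with (8), this proves the remaining claims. ∎

### B.4 Proof of Lemma 5

**Inequality (2).** The policy update telescopes:

$$\prod_{t=1}^N\frac{\gamma_h(x)Q_h^t(x)}{(F_h^tQ_h^t)(s)}=\frac{\pi_h^{N+1}(a\mid s)}{\pi_h^1(a\mid s)}\le A.$$

Lemma 3 gives $F_h^tQ_h^t\le V_h^t$ and

$$Q_h^t(x)\ge(T^1V_{h+1}^t)(x)\ge\min\{1,\ P_xV_{h+1}^t+1/\nu_t(x)\}.$$

Put $v_h=\mathrm{GM}_tV_h^t$. Concavity of the geometric mean gives $\mathrm{GM}_tP_xV_{h+1}^t\ge P_xv_{h+1}$. Lemma 12 now yields

$$v_h(s)\ge A^{-1/N}\gamma_h(x)\min\{e^{-2},\ P_xv_{h+1}+1/\bar\nu(x)\}.$$

After multiplication by $e^2A^{(H+1-h)/N}$, the right side is at least the right side of (2). The latter is at most $1$, so (2) follows.

**The initial value.** Fix $t$. Lemma 3 gives $V^t\le W$, where $W=W^{\Delta+1}$. Let

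$$\theta=\frac{\Delta+1}{4L}\le\frac14,\qquad\beta(x)=\frac{68L^2}{\nu_t(x)}\ge(\Delta+1)b(x),\qquad\varphi(y)=\frac{e^{\theta y}-1}{\theta}.$$

On $[0,1]$, the function $\varphi$ is increasing, convex and $2$-Lipschitz, with $\varphi(0)=0$ and $\varphi(y)\ge y$. Also $\varphi(\mathsf M_\theta(Z))=\mathbb E\varphi(Z)$. Hence

$$\varphi(W_h(s))\le\sum_a\pi_h^t(a\mid s)\gamma_h(s,a)\min\big\{2,\ 2\beta(s,a)+P_{(s,a)}\varphi(W_{h+1})\big\}.$$

Unroll this inequality along a trajectory of $\bar\pi^t$. Let $\tau$ be the first $h$ with $\sum_{i\le h}\beta(x_i)\ge1$, or $H+1$ if there is none. Use the second argument of the minimum before $\tau$, and the first at $\tau$. Including the steps after a handover only adds nonnegative terms. Therefore

$$\mathbb E_\mu W_1\le\mathbb E_{\bar\pi^t}\Big[2\sum_{h<\tau}\beta(x_h)+2\cdot\mathbf 1\{\tau\le H\}\Big]\le4\,\mathbb E_{\bar\pi^t}\min\Big\{1,\sum_h\beta(x_h)\Big\}\le544\,\varepsilon,$$

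where the last step uses Lemma 4. Since $A^{H/N}\le e$, the AM–GM inequality gives $\mathbb E_\mu\omega_1\le544e^3\varepsilon$. ∎

## C Proofs of the lemmas in Section 5

### C.1 Proof of Lemma 6

At every negative level, $(T^jf)(x)\le\mathbb E_{P_x}[r+f(s')]$ for $f\ge0$. The two calls in the estimation step share $\nu$ and $\eta$, so Lemma 3 gives

$$V_h\le W_h^{-\Delta-1}\le V_h'.$$

It also gives $V_h'(s)\le\max_aQ_h'(s,a)$ and $Q_h'(x)\le\mathbb E_{P_x}[r+V_{h+1}'(s')]$. Backward induction shows $V'\le V^{\pi^\circ}$, which proves the first part of (3). The second part follows from $Q_h\le T^{-\Delta-1}V_{h+1}$.

Next, Lemma 3 gives $Q_h(s,a)\le V_h(s)$, so $c_h(x)=V_h(s)-Q_h(x)\in[0,1]$. Put $g=1/\bar\nu$ and $\theta=-(2\Delta+1)\eta\in[-\varepsilon/2,0)$. The choice of $q$ ensures that $(2\Delta+1)b\le g$. The lower bound on $Q_h$ in Lemma 3 then gives

$$V_h(s)\ge c_h(x)-g(x)+\mathsf M_\theta\big(r+V_{h+1}(s')\big).\tag{9}$$

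Run $\pi^\star$ from $(h,s)$. Let $\tau$ be the first $i\in\{h,\dots,H\}$ at which

$$\sum_{l=h}^{i}g(x_l)\ge1\qquad\text{or}\qquad\sum_{l=h}^{i-1}c_l(x_l)\ge2,$$

with $\tau=H+1$ if there is none. Define

$$C=\sum_{i=h}^{\tau-1}c_i(x_i),\qquad B=\min\Big\{1,\sum_{i=h}^Hg(x_i)\Big\},$$

$$Z=V_\tau(s_\tau)+\sum_{i=h}^{\tau-1}\big(r_i+c_i(x_i)-g(x_i)\big).$$

Whether $\tau>i$ is known before the outcome at step $i$ is drawn. Exponentiating (9) and iterating up to $\tau$ therefore gives $e^{\theta V_h(s)}\le\mathbb Ee^{\theta Z}$. Since $C\le3$, we have $Z\in[-1,4]$. By Hoeffding's lemma,

$$V_h(s)\ge\mathsf M_\theta(Z)\ge\mathbb EZ-\tfrac{25}{8}|\theta|\ge\mathbb EZ-2\varepsilon.$$

The reward from step $\tau$ onward is at most $\mathbf 1\{\tau\le H\}\le B+C/2$. Also $\sum_{i=h}^{\tau-1}g(x_i)\le B$. Hence $Z\ge\sum_{i=h}^Hr_i+C/2-2B$, and

$$V_h^\star(s)-V_h(s)+\tfrac12\mathbb EC\le2U_h(s)+2\varepsilon.$$

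This proves (4). Since $V\le V^\star$, it also gives $\mathbb EC\le4U_h(s)+4\varepsilon$. Finally, $\min\{1,\sum_{i\ge h}c_i(x_i)\}\le C+B$, which proves (5). ∎

### C.2 Proof of Lemma 7

We use induction over phases to prove the lemma together with the following claim. For the function $\lambda$ produced in the phase, and for every $(h,s)$,

$$\mathbb P_{\pi^\star}\Big(\sum_{i\ge h}\lambda_i(x_i)>\frac1L\,\Big|\,s_h=s\Big)\le L2^{-L}.\tag{10}$$

Recall that there are at most $L$ phases and that $\varepsilon\ge1/(2K)$.

**The claim for earlier phases implies $U\le w$.** Let $\Gamma_h=\prod_{i\ge h}\gamma_i(x_i)$, where $\gamma$ is the current guard. Since $(1+\lambda)^{-1}\ge e^{-\lambda}$, a union bound over earlier phases gives

$$\mathbb P_{\pi^\star}(\Gamma_h<1/e\mid s_h=s)\le L^22^{-L}\le\varepsilon.$$

Let $B_h=\min\{1,\sum_{i\ge h}1/\bar\nu(x_i)\}$. Because $\Gamma_{h+1}\le1$,

$$\min\{1,\ 1/\bar\nu(x_h)+\Gamma_{h+1}B_{h+1}\}\ge\Gamma_{h+1}B_h.$$

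Backward induction using (2) and Jensen's inequality now gives $\omega_h(s)\ge\mathbb E_{\pi^\star}[\Gamma_hB_h\mid s_h=s]$. Thus $U_h(s)\le e\,\omega_h(s)+\varepsilon=w_h(s)$.

**The bound $U\le w$ implies the claim for this phase.** Fix $z\in\{\frac1{18},\frac1{36},\frac1{72},\dots\}$. Call step $i$ a *$z$-step* if $z/2<w_i(s_i)\le z$. By (5), starting from any $z$-step $i$,

$$\mathbb E_{\pi^\star}\min\Big\{1,\sum_{l\ge i}c_l(x_l)\Big\}\le9z.$$

This has two consequences. The cost of that step is at most $9z$, since it is determined by the state. And since $18z\le1$, the total remaining cost reaches $18z$ with probability at most $1/2$.

Open a segment at the first $z$-step. Close it at the first step at which its total cost reaches $18z$. Open the next segment at the next $z$-step, and continue in this way. By the strong Markov property, more than $L$ segments are opened with probability at most $2^{-L}$.

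The $z$-steps within one segment have total cost at most $27z$. They therefore contribute at most $54/J$ to $\sum_i\lambda_i(x_i)$. Since $w\ge\varepsilon$, at most $L$ values of $z$ occur. Outside an event of probability $L2^{-L}$, the sum is at most $54L^2/J=1/L$. This proves (10). ∎

## D The minimax lower bound (proof of Theorem 2)

**The graph.** Take states $(i,j)\in[\alpha]\times[H]$, and make all remaining states absorbing. One absorbing state is *good* and pays $1$ per step. The others are *bad* and pay $0$. The initial state is $(i,1)$ with $i$ uniform.

Every pair at $(i,j)$ points to every pair at $(i,j')$ for $j'\le j$. In addition, every pair in $\mathcal X$ points to all pairs at absorbing states. This graph has independence number $\alpha$.

Two actions are named $0$ and $1$. Any transition not specified below pays $0$ and leads to a bad state. All observations are drawn independently.

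**Combination locks.** Draw independent uniform bits $\sigma_{ij}$. At $(i,j)$, action $\sigma_{ij}$ pays $1$ and, if $j<H$, leads to $(i,j+1)$. The optimal value is $H$.

Let $j_i$ be the largest $j$ such that $(i,j)$ has been visited, initially $0$. The feedback is independent of the bits $\sigma_{ij}$ with $j>j_i$. At each new state the learner therefore advances with probability at most $1/2$. So an episode increases $\sum_ij_i$ by at most $2$ in expectation.

The return of an episode started at $(i,1)$ is at most the value of $j_i$ after that episode. Since $i$ is uniform and independent of the past, episode $k$ has expected return at most $2+2(k-1)/\alpha$. This is at most $H/2$ when $H\ge8$ and $k\le\lceil\alpha H/8\rceil$. For $H\ge8$, some choice of the bits therefore gives

$$\mathbb E[\mathsf{Regret}(K)]\ge\frac H2\min\Big\{K,\frac{\alpha H}{8}\Big\}.\tag{11}$$

**Noisy first steps.** Let $\xi=\frac18\min\{1,\sqrt{\alpha/K}\}$, and draw independent uniform bits $\sigma_i$. At $(i,1)$, action $\sigma_i$ leads to the good state with probability $\frac12+\xi$, and action $1-\sigma_i$ does so with probability $\frac12-\xi$. Both actions pay $0$ and otherwise lead to a bad state.

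An episode is informative about $\sigma_i$ only if it starts at $(i,1)$. It then yields two Bernoulli observations. Flipping $\sigma_i$ changes the law of each by KL divergence at most $16\xi^2$. The divergence between the two laws of the history is thus at most $32K\xi^2/\alpha\le1/2$.

By Pinsker's inequality, on average over the bits, each episode begins with a wrong action with probability at least $1/4$. A wrong action loses at least $2\xi(H-1)$. Some choice of the bits therefore gives

$$\mathbb E[\mathsf{Regret}(K)]\ge\tfrac12K\xi(H-1)\gtrsim H\min\{K,\sqrt{\alpha K}\}.\tag{12}$$

**Combining the two families.** For $2\le H<8$, bound (12) already implies (11) up to a constant. Taking the larger of the two bounds proves Theorem 2. ∎
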